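# First-Order Bayesian Regret of Thompson Sampling on Arbitrary Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson Sampling with an arbitrary prior over loss sequences. Bubeck and Sellke proved that its regret scales with $\sqrt{L^*}$, where $L^*$ is the loss of the best arm, under both full and bandit feedback. They also found a contextual problem where this fails. We ask which feedback structures admit such a bound. For every family of feedback graphs with self-loops, every horizon $T$ and every bound $L$ on $L^*$, we determine the worst-case Bayesian regret of Thompson Sampling up to logarithmic factors. For long horizons it is $\tilde\Theta(\sqrt{DL}+D)$. Here $D$ is the independence number for a fixed undirected graph, the size of the largest induced acyclic subgraph for a fixed directed graph, and one plus the eluder dimension for a class of binary policies. The main tool is a maximal inequality for the probability of observing the optimal arm.

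For $d$-armed bandits we find the rate up to constants. It is $\sqrt{dL}+d\min\{1+L,\log\log T\}$ for large $T$, which improves the known dependence on the horizon exponentially. If only $\mathbb E[L^*]$ is bounded, an extra factor $\sqrt{\log T}$ is unavoidable.

## 1 Introduction

We work in the model of online learning with graph feedback [MS11]. There are $d\ge2$ arms and $T\ge4$ rounds. A *feedback graph* is a directed graph on $[d]$ containing all self-loops, and $\mathcal G$ is a nonempty family of such graphs. An oblivious adversary chooses losses $\ell_1,\dots,\ell_T\in[0,1]^d$ and contexts $x_1,\dots,x_T$, where $x_t$ determines a graph $G_t\in\mathcal G$. In round $t$ the player sees $x_t$, picks an arm $a_t$, pays $\ell_t(a_t)$, and observes $\ell_t(j)$ whenever $a_t\to j$ in $G_t$. With $a^*$ an arm of smallest total loss, set
$$L^*=\sum_{t=1}^T\ell_t(a^*),\qquad R_T=\sum_{t=1}^T\ell_t(a_t)-L^*.$$

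The complete graph gives full feedback, and the graph with only self-loops gives bandit feedback. In contextual bandits the arms are policies and each $G_t$ is a disjoint union of cliques. We write $\alpha$ for the largest independence number of a graph in $\mathcal G$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide logarithms of $d$ and $T$.

### 1.1 First-order regret bounds

On a fixed graph the minimax regret for large $T$ is $\tilde\Theta(\sqrt{\alpha T})$ [MS11, ACBG+17]. A first-order bound replaces $T$ by $L^*$. For bandits, Zhang [Zha26] gives an efficient algorithm with regret $O(\sqrt{dL^*}+d)$. For contextual bandits, a $\sqrt{L^*}$ bound was obtained in [AZBL18]. For general fixed graphs, the $\sqrt{L^*}$ bounds of [LST18, LLZ20] depend on the clique partition number. The independence number was reached recently, using a sampling rule defined by a fixed-point equation.

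**Theorem 1 ([ZZLM26]).** *On a fixed known feedback graph, there is an algorithm which, when tuned with $L^*$, satisfies for every loss sequence*
$$\mathbb E[R_T]=O\left(\sqrt{\alpha L^*\log(d)\log(dT)}+\alpha\log(d)\log(dT)\right).$$

### 1.2 Thompson Sampling

Suppose now that the contexts, the losses and $a^*$ are drawn from a known prior, with no independence assumptions. Thompson Sampling [Tho33] draws $a_t$ from the posterior law of $a^*$. Its regret on feedback graphs was bounded in [TDD17, LZS18] using the information ratio of Russo and Van Roy [RVR16]. Bubeck and Sellke [BS19] extended these $\sqrt T$ bounds to arbitrary priors. Their first-order results point in two directions.

**Theorem 2 ([BS19]).** *With full feedback, Thompson Sampling has expected regret $O(\sqrt{\mathbb E[L^*]\log d}+\log d)$. With bandit feedback it has expected regret*
$$O\left(\sqrt{d\,\mathbb E[L^*]\log T}+d\log T\right),$$
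*and also $O(\sqrt{dL}+d\log^2L+d\log T)$ if $L^*\le L$ almost surely. However, there is a contextual problem with two cliques per round and $L^*=0$ on which its regret is $\Omega(\sqrt T)$.*

So the first-order guarantee holds with the most feedback and with the least, but can break down in between. We ask what property of $\mathcal G$ is responsible. To our knowledge this has not been studied, even for a single fixed graph.

### 1.3 Chains and the main results

**Definition 1.** A *chain with $s$ layers* consists of disjoint, possibly empty sets $V_1,\dots,V_s\subseteq[d]$ and graphs $G^1,\dots,G^s\in\mathcal G$ with the following property. For each $r$ and each $j\in V_r$, no other arm of $V_r\cup\dots\cup V_s$ has an edge to $j$ in $G^r$. Let $D_s$ be the largest number of arms in such a chain, and let $D=\max_sD_s$.

Thus $\alpha=D_1\le D_2\le\dots\le D_D=D\le d$. Define
$$\Psi(L,T)=\max_{s\in[T]}\ \min\left\{\frac Ts,\ D_s+\sqrt{D_s\min\left\{L,\frac Ts\right\}}\right\}.$$
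Let $\mathcal R^{\rm as}(L,T)$ be the supremum of the expected regret of Thompson Sampling over priors with $L^*\le L$ almost surely. Let $\mathcal R^{\rm av}(L,T)$ be the supremum over priors with $\mathbb E[L^*]\le L$.

**Theorem 3.** *For every family $\mathcal G$, every $L\ge0$ and every $T\ge4$,*
$$c\,\Psi(L,T)\le\mathcal R^{\rm as}(L,T)\le\mathcal R^{\rm av}(L,T)\le C\log(d)\log^2(T)\,\Psi(L,T).$$

If $T\ge D(D+L)$, taking $s=D$ shows that $\Psi=\Theta(\sqrt{DL}+D)$. Here are four special cases.

- **A fixed undirected graph.** The arms of a chain form an independent set, so $D=\alpha$. Unmodified Thompson Sampling therefore has regret $\tilde O(\sqrt{\alpha\,\mathbb E[L^*]}+\alpha)$.
- **A fixed directed graph.** Edges between distinct arms of a chain go from earlier to later layers. Conversely, a topological order of an acyclic set is a chain. So $D=\mathrm{mas}(G)$, the size of the largest induced acyclic subgraph, ignoring loops. This quantity appears in earlier $\sqrt T$ upper bounds [ACBG+17, LZS18]. In $\sqrt T$ bounds for Thompson Sampling it can be replaced by $\alpha$ up to logarithms [BS19]. In first-order bounds it cannot.
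- **The transitive tournament,** where $i\to j$ if and only if $i\le j$. Here $D_s=\min\{s,d\}$ and $\Psi=\Theta(\min\{\sqrt T,\sqrt{dL}+d\})$. In contrast, Theorem 1 gives $\tilde O(\sqrt L+1)$.
- **All disjoint unions of two cliques.** Here $D_s=\min\{s+1,d\}$, and $\Psi$ has the same order as for the tournament. Taking $L=0$ and $d\ge\sqrt T$ gives the rate $\sqrt T$ of the example in Theorem 2.

In terms of $D$ alone we obtain sharper estimates.

**Theorem 4.** *Let $h=\log(e+d/D)$. For every family $\mathcal G$,*
$$\mathcal R^{\rm av}(L,T)\le C\left(\sqrt{DhL\log T}+Dh\log T\right),\tag{1}$$
$$\mathcal R^{\rm as}(L,T)\le C\left(\sqrt{DhL}+\min\{Dh\log T,\ d\log\log T\}\right).\tag{2}$$

On a fixed undirected graph, the leading term of (2) is $\sqrt{\alpha L\log(e+d/\alpha)}$. This saves at least a factor of order $\sqrt{\log(dT)}$ over Theorem 1, although our guarantee is Bayesian. For bandit feedback we can match both estimates up to constants.

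**Theorem 5.** *Consider bandit feedback.*

*(A) If $T\ge L$ and $\log T\ge\log^2(8d)$, then $\mathcal R^{\rm as}(L,T)=\Theta\big(\sqrt{dL}+d\min\{1+L,\log\log T\}\big)$.*

*(B) If $d\log T\le L\le\sqrt T$, then $\mathcal R^{\rm av}(L,T)=\Theta\big(\sqrt{dL\log T}\big)$.*

Contextual bandits carry the extra constraint that losses are constant on cliques. Theorem 6 shows that the long-horizon rate is unchanged by this constraint, for every finite policy class.

## 2 Observation probabilities and a maximal inequality

We first express the regret in terms of the optimal arm alone (Subsection 2.1). We then bound the probability that this arm is ever poorly observed (Subsection 2.2).

### 2.1 Preparation

Let $\mathcal F_t$ be the player's information just before choosing $a_t$, including $x_t$. Let $\mathcal F_{T+1}$ be the information at the end of the game. Let $\mathcal H_t$ be generated by $\mathcal F_t$ together with all contexts, all losses and $a^*$. Write
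$$p_t(j)=\mathbb P[a^*=j\mid\mathcal F_t],\qquad\bar\ell_t(j)=\mathbb E[\ell_t(j)\mid\mathcal F_t].$$
Thompson Sampling satisfies $\mathbb P[a_t=j\mid\mathcal H_t]=p_t(j)$. Let $O_t(j)=\{i:i\to j\text{ in }G_t\}$. Then arm $j$ is observed with probability
$$q_t(j)=p_t(O_t(j))\ge p_t(j).$$

Given $\mathcal F_t$, both $\ell_t(a_t)$ and $\bar\ell_t(a^*)$ have mean $\sum_jp_t(j)\bar\ell_t(j)$. Hence
$$\mathbb E[R_T]=\mathbb E\sum_{t=1}^T\big(\bar\ell_t(a^*)-\ell_t(a^*)\big).\tag{3}$$

For any $\mathcal F$-stopping time $\tau$ with values in $[T]\cup\{\infty\}$,
$$\mathbb P[a^*=j,\ \tau\le T]=\mathbb E[p_\tau(j)1_{\tau\le T}].\tag{4}$$
Stopping when $p_t(j)\le\varepsilon$ first holds gives
$$\mathbb P\big[a^*=j,\ \min_{t\le T}p_t(j)\le\varepsilon\big]\le\varepsilon.\tag{5}$$

### 2.2 A covering argument

In any single round, a fixed pair of cliques looks the same as a changing pair of cliques. By Theorem 3 their regrets are very different, so the analysis must relate different rounds to each other.

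The next lemma does this. Its proof is modeled on the Vitali covering proof of the Hardy–Littlewood maximal inequality. Within one round, charging poorly observed arms to an independent set is standard; see [MS11, LST18]. Here we build a single cover over the whole game.

**Lemma 1.** *For every deterministic set $\mathcal T\subseteq[T]$ of at most $s$ rounds and every $\varepsilon>0$,*
$$\mathbb P\big[q_t(a^*)\le\varepsilon\text{ for some }t\in\mathcal T\big]\le2D_s\varepsilon.$$

**Proof.** Initially all arms are uncovered, and an arm once covered stays covered. Process the times $t\in\mathcal T$ in increasing order. At time $t$, repeat the following step as long as the set $B$ of uncovered arms $j$ with $q_t(j)\le\varepsilon$ is nonempty.

Write $B_j=\{i\in B:j\to i\text{ in }G_t\}$. We have
$$\sum_{j\in B}p_t(j)p_t(B_j)=\sum_{i\in B}p_t(i)\,p_t(O_t(i)\cap B)\le\varepsilon p_t(B).$$
So some $j\in B$ has $p_t(B_j)\le\varepsilon$; if $p_t(B)=0$, any $j\in B$ will do. Select such a $j$ and cover $O_t(j)\cup B_j$. This set contains $j$ and has $p_t$-mass at most $2\varepsilon$.

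Let $I_t$ be the set of arms selected at time $t$, and let $C_t$ be the set covered at time $t$. Both are $\mathcal F_t$-measurable, and $p_t(C_t)\le2\varepsilon|I_t|$.

Fix $j\in I_t$. No arm selected after $j$ lies in $O_t(j)$, because that set was covered. No arm $i\in I_t$ selected before $j$ lies in $O_t(j)$ either, because $j$ would then have been covered as a member of $B_i$. So $(I_t,G_t)_{t\in\mathcal T}$ is a chain, and $\sum_t|I_t|\le D_s$ on every sample path.

If $q_t(a^*)\le\varepsilon$ for some $t\in\mathcal T$, then $a^*$ is covered at or before that time. The probability of this event is therefore at most
$$\sum_{t\in\mathcal T}\mathbb P[a^*\in C_t]=\mathbb E\sum_{t\in\mathcal T}p_t(C_t)\le2D_s\varepsilon.\qquad\blacksquare$$

**Lemma 2.** *For $n\in[T]$, the probability that $q_t(a^*)\le\varepsilon$ in at least $n$ rounds is at most $6D_{\lfloor T/n\rfloor}\varepsilon$.*

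**Proof.** Let $s=\lfloor T/n\rfloor$, so that $sn\ge T/2$. Sample $s$ uniform times, independently of each other and of the game. They hit any given set of $n$ rounds with probability at least $1-e^{-1/2}>1/3$. Now apply Lemma 1 conditionally on the sampled times. $\blacksquare$

## 3 Regret at a fixed observation rate

For an integer $k\ge0$ define
$$S_k=\{t:2^{-k-1}<q_t(a^*)\le2^{-k}\},\qquad X_k=\sum_{t\in S_k}\bar\ell_t(a^*),\qquad Y_k=\sum_{t\in S_k}\ell_t(a^*).$$
The rounds of $S_k$ contribute $X_k-Y_k$ to (3). We compare both sums with one importance-weighted estimator that the player can compute. Such estimators were used to constrain a Bayesian player in [BS19, Section 4.2].

Let $\phi(x)=x\log(e+d/x)$, an increasing function of $x>0$.

**Proposition 1.** *Let $x>0$, and let $A$ be any event with $\mathbb P[A]\le x2^{-k}$. Then*
$$\mathbb E[(X_k-Y_k)1_A]\le8\phi(x)+6\sqrt{\phi(x)\,\mathbb E[Y_k1_A]}.$$

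**Proof.** Write $\varepsilon=2^{-k}$ and $\chi_t(j)=1\{\varepsilon/2<q_t(j)\le\varepsilon\}$. Set
$$u_t(j)=\chi_t(j)\,\frac{\varepsilon}{2q_t(j)}\,\ell_t(j)\,1\{a_t\in O_t(j)\}\in[0,1],$$
interpreted as zero when $\chi_t(j)=0$. This variable is $\mathcal F_{t+1}$-measurable, and
$$\mathbb E[u_t(j)\mid\mathcal H_t]=\frac\varepsilon2\chi_t(j)\ell_t(j),\qquad\mathbb E[u_t(j)\mid\mathcal F_t]=\frac\varepsilon2\chi_t(j)\bar\ell_t(j).$$

Fix $\eta>0$. For $u\in[0,1]$, convexity gives $(1+\eta)^{-u}\le1-\frac\eta{1+\eta}u$ and $(1+\eta)^u\le1+\eta u$. Hence
$$M_t(j)=\prod_{v<t}(1+\eta)^{-u_v(j)}\exp\left(\frac{\varepsilon\eta}{2(1+\eta)}\chi_v(j)\bar\ell_v(j)\right)$$
is an $\mathcal F$-supermartingale, and
$$M'_t=\prod_{v<t}(1+\eta)^{u_v(a^*)}\exp\left(-\frac{\varepsilon\eta}2\chi_v(a^*)\ell_v(a^*)\right)$$
is an $\mathcal H$-supermartingale. Both are positive and start at $1$. The estimator cancels in their product:
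$$\log M_{T+1}(a^*)+\log M'_{T+1}=\frac{\varepsilon\eta}{2(1+\eta)}\big(X_k-(1+\eta)Y_k\big).\tag{6}$$

We claim that for all $z>1$,
$$\mathbb P[M_{T+1}(a^*)\ge z]\le\frac{2d\varepsilon}z,\qquad\mathbb P[M'_{T+1}\ge z]\le\frac{d\varepsilon}z.\tag{7}$$

For the first bound, let $\tau_j$ be the first round with $\chi_t(j)=1$ and $M_t(j)\ge z/2$. The process $M(j)$ changes only in rounds with $\chi_t(j)=1$, and then grows by a factor of at most $e^{1/2}<2$. Considering the last such round shows that $M_{T+1}(j)\ge z$ implies $\tau_j\le T$. Also $p_{\tau_j}(j)\le q_{\tau_j}(j)\le\varepsilon$. By (4) and the maximal inequality for nonnegative supermartingales,
$$\mathbb P[a^*=j,\ \tau_j\le T]\le\varepsilon\,\mathbb P[\tau_j\le T]\le2\varepsilon/z.$$
Summing over $j$ proves the first bound.

For the second, let $\sigma=\min S_k$, with $\min\emptyset=\infty$. This is an $\mathcal H$-stopping time, and $M'_t=1$ for $t\le\sigma$. Optional stopping and (5) give
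$$\mathbb E[M'_{T+1}1_{\sigma\le T}]\le\mathbb P[\sigma\le T]\le d\varepsilon.$$
Markov's inequality completes the proof of (7).

Let $W$ be either logarithm on the left side of (6). By (7),
$$\mathbb E[W1_A]\le\int_0^\infty\min\{x\varepsilon,2d\varepsilon e^{-w}\}\,dw\le x\varepsilon\left(1+\log_+\frac{2d}x\right)\le2\varepsilon\phi(x).$$
Substituting into (6) gives
$$\mathbb E[(X_k-Y_k)1_A]\le\eta\,\mathbb E[Y_k1_A]+8(1+1/\eta)\phi(x).$$
Take the infimum over $\eta>0$ and use $2\sqrt8\le6$. $\blacksquare$

## 4 First-Order Regret for Graph Feedback

We now prove the upper bounds by summing over observation rates. Let $K_T=\lceil\log_2T\rceil$. Lemma 1 with $s=1$ shows that the expected number of rounds with $q_t(a^*)\le2^{-K_T}$ is at most $\min\{T,2D_1\}$. By (3),
$$\mathbb E[R_T]\le\min\{T,2D_1\}+\sum_{0\le k<K_T}\mathbb E[X_k-Y_k].\tag{8}$$

### 4.1 Arbitrary horizons

**Proof of the upper bound in Theorem 3.** Suppose $\mathbb E[L^*]\le L$. The first term of (8) is at most $2\Psi$.

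Fix $k$ and a power of two $n\le T$. Put $A=\{n\le|S_k|<2n\}$ and $s=\lfloor T/n\rfloor$, so that $n\le T/s$. By Lemma 2, Proposition 1 applies with $x=6D_s$. Moreover $X_k\le2n$ on $A$, and $\mathbb E[Y_k1_A]\le\min\{L,2n\}$. Therefore
$$\mathbb E[(X_k-Y_k)1_A]\le\min\left\{2n,\ 8\phi(6D_s)+6\sqrt{\phi(6D_s)\min\{L,2n\}}\right\}\le C\log(d)\,\Psi.$$
As $n$ varies, these events partition $\{S_k\ne\emptyset\}$. Summing over the $O(\log^2T)$ pairs $(k,n)$ finishes the proof. $\blacksquare$

### 4.2 Rare arms

The $\log\log T$ term in (2) needs one more estimate. Suppose an arm is played with probability at most $b\ll1/L$. If it is optimal, the player expects to pay at most $bL$ on it. A unit loss is thus strong evidence against the arm, and should lower its posterior probability to about $b^2L$. The next lemma makes this precise.

**Lemma 3.** *If $L^*\le L$ almost surely, then for $0<a<b$,*
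$$\mathbb E\sum_{t=1}^T\bar\ell_t(a^*)1\{a<p_t(a^*)\le b\}\le d\left(1+\frac{b^2L}a\right).$$

**Proof.** Fix an arm $j$. Let $\xi_t=1\{a<p_t(j)\le b\}$, and set
$$U_t=\sum_{v<t}\xi_v\ell_v(j)1\{a_v=j\},\qquad U=U_{T+1}.$$
The event $a^*=j$ contributes $\mathbb E\sum_t\xi_tp_t(j)\bar\ell_t(j)=\mathbb E[U]$ to the left side of the claim.

For $y\ge0$, let $\tau$ be the first round with $\xi_t=1$ and $U_t>y$. If $U>y+1$ then $\tau\le T$, as the last round with $\xi_t=1$ qualifies. If $\tau\le T$ then $U>y$. So (4) gives
$$a\,\mathbb P[U>y+1]\le\mathbb E[p_\tau(j)1_{\tau\le T}]\le\mathbb P[a^*=j,\ U>y].$$
Integrating over $y$ yields $\mathbb E[U]\le1+\mathbb E[U1_{a^*=j}]/a$. Finally, conditioning on $\mathcal H_t$ and using (5),
$$\mathbb E[U1_{a^*=j}]=\mathbb E\Big[1_{a^*=j}\sum_t\xi_tp_t(j)\ell_t(j)\Big]\le bL\,\mathbb P\big[a^*=j,\ \min_tp_t(j)\le b\big]\le b^2L.$$
Sum over $j$. $\blacksquare$

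### 4.3 Long horizons

**Proof of Theorem 4.** Apply Proposition 1 with $A=\{S_k\ne\emptyset\}$. By Lemma 1 we may take $x=\min\{2^k,2D\}$. Put $\rho_k=2^k/(2D)$ and
$$g(\rho)=\begin{cases}\rho\,(1+\log(1/\rho)),&\rho\le1,\\1,&\rho>1.\end{cases}$$
Then $\phi(x)\le2Dh\,g(\rho_k)$, so
$$\mathbb E[X_k-Y_k]\le16Dh\,g(\rho_k)+6\sqrt{2Dh\,g(\rho_k)\,\mathbb E[Y_k]}.\tag{9}$$
Since $g\le1$ and $\sum_kY_k\le L^*$, inequality (1) follows from (8), (9) and Cauchy–Schwarz.

Now assume $L^*\le L$ almost surely. Then $\mathbb E[Y_k]\le L\,\mathbb P[A]\le L\min\{1,1/\rho_k\}$. The numbers $\rho_k$ form a geometric sequence with ratio $2$, so
$$\sum_{k\ge0}\sqrt{g(\rho_k)\min\{1,1/\rho_k\}}\le C,\qquad\sum_{k<K}g(\rho_k)\le C\left(1+\log_+\frac{2^K}D\right).$$
Hence for every integer $K\ge1$,
$$\sum_{k<K}\mathbb E[X_k-Y_k]\le C\sqrt{DhL}+CDh\left(1+\log_+\frac{2^K}D\right).\tag{10}$$
Taking $K=K_T$ and using (8) proves (2) with the additive term $Dh\log T$.

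For the other additive term, take $K=\lceil\log_2(2d+2L)\rceil$. Then $\log_+(2^K/D)\le3h+\sqrt{L/d}$. Since $Dh^2\le Cd$ and $Dh\le2d$, the right side of (10) is at most $C(\sqrt{DhL}+d)$.

Define $b_i=2^{-2^i}/(d+L)$. Every round not counted in (10) has $p_t(a^*)\le q_t(a^*)\le b_0$. We have $b_i^2L/b_{i+1}\le1$. So by Lemma 3, the remaining rounds with $b_{i+1}<p_t(a^*)\le b_i$ contribute at most $2d$ to (3), for each $i$.

For $I=\lceil\log_2\log_2T\rceil$ we have $b_I\le1/T$. By (5), the rounds with $p_t(a^*)\le b_I$ contribute at most $d$. The total from all remaining rounds is at most $2dI+d\le Cd\log\log T$. $\blacksquare$

## 5 Lower Bounds for Thompson Sampling

We first turn an arbitrary chain into a hard prior, which completes Theorem 3. We then adapt this prior to contextual bandits, and finally treat the dependence on $T$. We use the following standard change of measure, as in [ACBFS02].

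**Lemma 4.** *Run a bandit algorithm for $n$ rounds in two environments $Q$ and $P$ with independent losses. Suppose they differ only at arm $j$, whose losses are Bernoulli with mean $\frac12$ under $Q$ and mean $\frac12-\Delta$ under $P$, where $0<\Delta\le\frac18$. Let $N_j$ count the plays of $j$. If*
$$\mathbb E_Q[N_j]\le\min\left\{\frac n2,\frac1{32\Delta^2}\right\},$$
*then $\mathbb E_P[N_j]\le3n/4$.*

**Proof.** By the chain rule, the relative entropy of the history under $Q$ with respect to $P$ is
$$-\tfrac12\log(1-4\Delta^2)\,\mathbb E_Q[N_j]\le3\Delta^2\,\mathbb E_Q[N_j]\le\tfrac3{32}.$$
By Pinsker's inequality the total variation distance is at most $1/4$. Since $0\le N_j\le n$, the claim follows. $\blacksquare$

### 5.1 Every chain forces regret

The prior below tests the layers of a chain one after another. By the time a layer is tested, every other arm that could observe it has posterior probability zero. Thompson Sampling never plays those arms, so it receives no useful side observations. Part (i) generalizes the contextual example of [BS19, Section 9].

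**Proposition 2.** *Let $s,m,n$ be integers with $2\le m\le D_s$ and $m\le n\le T/(3s)$. There are priors, with deterministic graph sequences, for which respectively*

*(i) $L^*=0$ and $\mathbb E[R_T]\ge m/28$;*

*(ii) $L^*\le n$ almost surely and $\mathbb E[R_T]\ge\sqrt{mn}/64$.*

**Proof.** Deleting arms from a chain leaves a chain. So we may take a chain $(V_r,G^r)$ with exactly $m$ arms and at most $s$ layers, all nonempty. Let $W_r=\bigcup_{r'\ge r}V_{r'}$, and let $r(j)$ be the layer of arm $j$. Choose $J$ uniformly from $W_1$. The parameters in the two cases are
$$\text{(i)}\ \ n_0=\max\{1,\lfloor m/4\rfloor\},\ \ \mu=\Delta=1;\qquad\text{(ii)}\ \ n_0=n,\ \ \mu=\tfrac12,\ \ \Delta=\tfrac18\sqrt{m/n}.$$

Block $r$ uses the graph $G^r$. It consists of $n_0$ test rounds followed by one signal round. After the last block we use any fixed graph. The losses are as follows.

1. In the test rounds of a block $r\le r(J)$, the arms $j\in V_r$ have independent Bernoulli losses of mean $\mu-\Delta1\{j=J\}$. All other losses are zero.
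2. In the signal round of a block $r<r(J)$, the arms of $V_r$ have loss $1/2$. All other losses are zero.
3. From the signal round of block $r(J)$ onward, $\ell_t(j)=1\{j\ne J\}$.

Since $T\ge s(n_0+1)+n_0$, the third rule applies for at least $n_0+1$ rounds. So $J$ is the unique optimal arm, and the stated bounds on $L^*$ hold.

*The posterior.* We claim that on $\{J\in W_r\}$, the posterior at the start of block $r$ is uniform on $W_r$. This holds for $r=1$. Suppose it holds for $r$. During the block the player then uses only arms of $W_r$. By the chain property, an arm of $V_r$ is observed only when it is itself played. The player's own loss in the signal round reveals whether $J\in V_r$. All hypotheses $J=j$ with $j\in W_{r+1}$ give the same law to the losses of the block. So the claim holds for $r+1$.

*The regret.* Arm $J$ has zero loss outside the test rounds of its own block, so the other rounds contribute nonnegatively to (3). In a test round of its own block, its loss has conditional mean $\mu-\Delta$ given $\mathcal F_t$ and $J$, while $\bar\ell_t(J)=\mu-\Delta p_t(J)$. Let $N_j$ count the plays of $j$ in the test rounds of block $r(j)$. Then
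$$\mathbb E[R_T]\ge\frac\Delta m\sum_{j\in W_1}\mathbb E[n_0-N_j\mid J=j].\tag{11}$$
Call $j$ *early* if $|W_{r(j)}|\ge\lfloor m/2\rfloor+1$. At least $m/2$ arms are early. Fix an early arm $j\in V_r$ and condition on $J=j$.

*Case (i).* Until $j$ is played, the posterior is uniform on the surviving arms of $W_r$, and each test round eliminates at most one arm. Since $|W_r|\ge2n_0$,
$$\mathbb P[N_j=0\mid J=j]\ge\prod_{v=0}^{n_0-1}\left(1-\frac1{|W_r|-v}\right)=1-\frac{n_0}{|W_r|}\ge\frac12.$$
So (11) is at least $n_0/4\ge m/28$.

*Case (ii).* For $i\in V_r$, let $Z_t(i)$ be the likelihood ratio of mean $\frac12-\Delta$ against mean $\frac12$, computed from the samples of $i$ seen so far in this block. For $i\in W_{r+1}$ put $Z_t(i)=1$. In the test rounds, Thompson Sampling is the bandit algorithm that plays $i\in W_r$ with probability proportional to $Z_t(i)$.

Run this algorithm in the environment $Q$ in which all arms of $V_r$ have mean $\frac12$. Then $\mathbb E_Q[Z_t(i)]=1$. The map $z\mapsto z/(z+|W_{r+1}|)$ is concave on $(0,\infty)$, so $\mathbb E_Q[p_t(V_r)]\le|V_r|/|W_r|$. By symmetry among the arms of $V_r$,
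$$\mathbb E_Q[N_j]\le\frac n{|W_r|}\le\min\left\{\frac n2,\frac{2n}m\right\}=\min\left\{\frac n2,\frac1{32\Delta^2}\right\}.$$
Lemma 4 and (11) give $\mathbb E[R_T]\ge\Delta n/8=\sqrt{mn}/64$. $\blacksquare$

**Proof of the lower bound in Theorem 3.** We first note that for every $\mathcal G$,
$$\mathcal R^{\rm as}(L,T)\ge c\left(1+\sqrt{\min\{L,T\}}\right).\tag{12}$$
Indeed, the losses $\ell_t(j)=1\{j\ne J\}$ with $J$ uniform give $L^*=0$ and regret at least $1/2$. Independent fair bits for $n=\lfloor\min\{L,T\}\rfloor$ rounds, followed by zero losses, give the player expected loss $n/2$, while $\mathbb E[L^*]\le n/2-c\sqrt n$.

Let $s$ attain the maximum defining $\Psi$. Put $N=\lfloor T/(3s)\rfloor$ and $m=\min\{D_s,N\}$. If $m\le1$, then $D_s=1$ or $T/s<6$, and (12) suffices.

Otherwise $T/s\le5N$. Checking the cases $m=N$ and $m=D_s$ gives
$$\Psi\le5\left(m+\sqrt{m\min\{L,N\}}\right).$$
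If $L<m$, apply Proposition 2(i) with $n=N$. If $L\ge m$, apply Proposition 2(ii) with $n=\lfloor\min\{L,N\}\rfloor$. $\blacksquare$

### 5.2 Contextual bandits and the eluder dimension

Let $\Pi$ be a class of $d\ge2$ distinct policies mapping contexts to actions. In each round the adversary assigns a loss to every action, and a policy pays the loss of the action it chooses. The graph of a context joins the policies that agree on it.

Splitting layers into singletons shows that $D$ is the greatest length of a sequence $(\pi_1,z_1),\dots,(\pi_D,z_D)$ of policies and contexts with
$$\pi_{r'}(z_r)\ne\pi_r(z_r)\qquad\text{for all }r<r'.\tag{13}$$

For two actions this is a known quantity. The combinatorial eluder dimension $\mathrm{Edim}(\Pi)$ [RVR13, LKFS22] is the greatest length of a sequence $(\pi_r,z_r)$ for which some $\pi^\circ\in\Pi$ has the following property: each $\pi_r$ disagrees with $\pi^\circ$ at $z_r$ and agrees with it at all earlier contexts. Appending $\pi^\circ$ to such a sequence gives (13). Conversely, (13) with two actions gives such a sequence for $\pi^\circ=\pi_D$. Hence $D=\mathrm{Edim}(\Pi)+1$.

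**Theorem 6.** *Fix $\Pi$, with any number of actions, and let $T\ge4D(D+L)$. The supremum of the expected regret of Thompson Sampling over contextual bandit priors with $L^*\le L$ almost surely lies between*
$$c\left(\sqrt{DL}+D\right)\qquad\text{and}\qquad C\left(\sqrt{DhL}+Dh\log T\right).$$

**Proof.** The upper bound is (2). For the lower bound, note that $D\ge2$. We apply the construction of Proposition 2 to the chain (13), with $m=s=D$ and $n=\max\{D,\lfloor L\rfloor\}$. We use case (i) if $L<D$ and case (ii) otherwise.

In a block $r\le r(J)$, show the context $z_r$. Give the action $\pi_r(z_r)$ the loss prescribed for $\pi_r$. Give all other actions loss zero, except for loss one in the signal round of block $r(J)$. By (13), the losses of the policies in $W_r$ are the same as before.

It remains to make $J$ uniquely optimal after block $r(J)$. Start a final phase, and repeat the following step while some $\pi\ne J$ agrees with $J$ on all contexts used in this phase. Choose a context where $\pi$ and $J$ disagree, and show it $n+1$ times, with loss zero on the action of $J$ and one on all other actions. When the phase ends, set all losses to zero.

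The policies chosen in this phase, followed by $J$, satisfy (13). So there are at most $D-1$ steps, and the construction takes at most $(2D-1)(n+1)\le T$ rounds. Every policy other than $J$ loses at least $n+1$, while $J$ has no further loss. The analysis of Proposition 2 now applies unchanged. $\blacksquare$

For example, the thresholds $\pi_i(x)=1\{x\ge i\}$ on $[d]$ have $D=d$. On this class the long-horizon regret of Thompson Sampling is, up to logarithms, as large as on $d$ unrelated arms.

### 5.3 Dependence on the horizon

Bubeck and Sellke [BS19, Section 9] showed that the bandit regret can reach $\Omega(dL)$ for sufficiently large $T$, without a quantitative bound on $T$. We show that a horizon doubly exponential in $L$ is enough.

**Proposition 3.** *Consider bandit feedback, and let $K\ge1$ be an integer with $T\ge(8d)^{3^K}$. There is a prior with $L^*\le K$ almost surely and $\mathbb E[R_T]\ge dK/4$.*

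**Proof.** Put $\theta_i=(8d)^{-3^{i-1}}$ and $n_i=\theta_i^{-2}$, so that $\theta_{i+1}=\theta_i/n_i$. Draw $J$ with weight $1$ on arm $d$ and weight $\theta_1$ on each other arm. Then $\mathbb P[J=d]\ge7/8$.

There are $K$ stages, of lengths $n_1,\dots,n_K$. During them arm $d$ has loss zero, and every arm outside $\{d,J\}$ has loss one. If $J<d$, then $J$ has loss one in a single round of each stage, chosen uniformly and independently, and loss zero otherwise. After the stages, $\ell_t(j)=1\{j\ne J\}$. Since $\sum_in_i+K+1\le3n_K\le T$, arm $J$ is uniquely optimal and $L^*=K1\{J<d\}$.

Condition on $J=d$ and fix $j<d$. The posterior odds $w_t=p_t(j)/p_t(d)$ start at $\theta_1$, and $w_t/2\le p_t(j)\le w_t$. During the stages these odds change only when $j$ is played. The first play in stage $i$ divides them by $n_i$, and a second play in the same stage sets them to zero.

Suppose $j$ was played exactly once in each stage before stage $i$. Its odds are then $\theta_i$. The probability that it is not played in stage $i$ is at most $e^{-n_i\theta_i/2}\le2\theta_i$. The probability that it is played twice is at most $n_i\theta_{i+1}=\theta_i$. Since $3\sum_i\theta_i\le1/4$, the player pays $K$ on arm $j$ with probability at least $3/4$. Therefore
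$$\mathbb E[R_T]\ge\frac78\cdot\frac34(d-1)K-\frac K8\ge\frac{dK}4.\qquad\blacksquare$$

If only $\mathbb E[L^*]$ is bounded, the prior can spend an equal share of the loss at each observation rate.

**Proposition 4.** *Consider bandit feedback, and let $K\ge1$ and $n\ge d$ be integers with $T\ge2^{K+3}n$. There is a prior with $\mathbb E[L^*]\le Kn$ and $\mathbb E[R_T]\ge K\sqrt{dn}/128$.*

**Proof.** Draw a pair $(J,\kappa)$ with weight $1$ on $(d,\infty)$ and weight $\theta_i=2^{-i}/d$ on $(j,i)$, for $j<d$ and $i\in[K]$. Then $2^{-i-2}\le\mathbb P[\kappa=i]\le2^{-i}$. Put $\Delta=\frac18\sqrt{d/n}$. Stage $i\in[K]$ has $n_i=2^in$ test rounds and one signal round.

1. In the test rounds of a stage $i\le\kappa$, arm $d$ has loss zero. The arms $j<d$ have independent Bernoulli losses of mean $\frac12-\Delta1\{(J,\kappa)=(j,i)\}$.
2. In the signal round of a stage $i<\kappa$, arm $d$ has loss zero and the other arms have loss $1/2$.
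3. From the signal round of stage $\kappa$ onward, or after stage $K$ if $\kappa=\infty$, we set $\ell_t(j)=1\{j\ne J\}$.

The last rule applies for more than $\sum_in_i$ rounds, so $J$ is uniquely optimal. Also
$$\mathbb E[L^*]\le\sum_{i=1}^K2^{-i}\cdot\frac12(n_1+\dots+n_i)\le Kn.$$

The signal round of stage $i\le\kappa$ reveals whether $\kappa=i$. So, as in Proposition 2, on $\{\kappa\ge i\}$ the posterior at the start of stage $i$ is the prior conditioned on $\kappa\ge i$. In a test round of that stage, let $w_t(j)=\mathbb P[(J,\kappa)=(j,i)\mid\mathcal F_t]$. Then $\bar\ell_t(j)=\frac12-\Delta w_t(j)$ for $j<d$, and the conditional regret of the round is
$$\Delta\sum_{j<d}w_t(j)(1-p_t(j))=\Delta\,\mathbb P[\kappa=i,\ a_t\ne J\mid\mathcal F_t].$$
In all other rounds $\ell_t(J)=0$, so their regret is nonnegative.

Define the likelihood ratios $Z_t(j)$ and the environment $Q$ for this stage as before. Then $p_t(j)\le\theta_i(Z_t(j)+1)$ for $j<d$. Under $Q$, the expected number of plays of $j$ is therefore at most $2\theta_in_i=2n/d$. This equals $1/(32\Delta^2)$ and is at most $n_i/2$. Lemma 4 gives
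$$\mathbb E[R_T]\ge\sum_{i=1}^K2^{-i-2}\cdot\Delta\cdot\frac{n_i}4=\frac{K\sqrt{dn}}{128}.\qquad\blacksquare$$

**Proof of Theorem 5.** For bandit feedback $D=D_1=d$ and $h\le2$.

(A) Once the player has paid more than $L$ on an arm, that arm has posterior probability zero. So the regret is at most $d(L+1)$. Together with (2), this gives the upper bound.

Since $T\ge\max\{d,L\}$, Theorem 3 with $s=1$ gives the lower bound $c(d+\sqrt{dL})$. Let $K=\lfloor\min\{L,\frac12\log_3\log T\}\rfloor$, so that $3^K\log(8d)\le\log T$. If $K\ge1$, Proposition 3 gives the lower bound $dK/4$. Finally, $1+K\ge c\min\{1+L,\log\log T\}$.

(B) The upper bound is (1). If $T$ is below an absolute constant, then so are $d$ and $L$, and (12) gives the lower bound. Otherwise apply Proposition 4 with $K=\lfloor\frac14\log T\rfloor$ and $n=\lfloor L/K\rfloor$. $\blacksquare$

The last example shows that the two additive terms in (2) cannot be merged into $Dh\log\log T$. It has $D=2$, and for $d$ of order $\log T$ its regret is at least of order $\log T$.

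**Proposition 5.** *Let the fixed graph be the disjoint union of the cliques $[d-1]$ and $\{d\}$, and let $K=\min\{d-1,\lfloor\log_2T\rfloor-2\}$. There is a prior with $L^*=0$ and $\mathbb E[R_T]\ge K/8$.*

**Proof.** Let $\mathbb P[J=i]=2^{-i-1}$ for $i\le K$, and put the remaining mass on $J=d$. Stage $r\in[K]$ has $2^{r+1}$ rounds, with $\ell_t(i)=1\{i\le r,\ i\ne J\}$. At least one round remains after the stages. In those rounds set $\ell_t(i)=1\{i\ne J\}$.

Condition on $J=d$, which has probability at least $1/2$. At the start of stage $r$, the posterior is the prior conditioned on $\{i,\dots,K\}\cup\{d\}$ for some $i\le r$. It stays unchanged until an arm of $[d-1]$ is played. Each round has probability at least $2^{-r-1}$ of such a play, so one occurs during the stage with probability at least $1-1/e$. The first such play is arm $i$ with conditional probability at least $1/2$, and then it costs one. Summing over the stages gives $\mathbb E[R_T]\ge(1-1/e)K/4\ge K/8$. $\blacksquare$

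## References

[ACBFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[ACBG+17] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM Journal on Computing*, 46(6), 2017.

[AZBL18] Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. In *ICML*, 2018.

[BS19] S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. arXiv:1902.00681, 2019.

[LKFS22] G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. In *NeurIPS*, 2022.

[LLZ20] C.-W. Lee, H. Luo, and M. Zhang. A closer look at small-loss bounds for bandits with graph feedback. In *COLT*, 2020.

[LST18] T. Lykouris, K. Sridharan, and É. Tardos. Small-loss bounds for online learning with partial information. In *COLT*, 2018.

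[LZS18] F. Liu, Z. Zheng, and N. Shroff. Analysis of Thompson sampling for graphical bandits without the graphs. In *UAI*, 2018.

[MS11] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. In *NIPS*, 2011.

[RVR13] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

[RVR16] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

[TDD17] A. Tossou, C. Dimitrakakis, and D. Dubhashi. Thompson sampling for stochastic bandits with graph feedback. In *AAAI*, 2017.

[Tho33] W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

[Zha26] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

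[ZZLM26] M. Zhang, Y. Zhang, H. Luo, and P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
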